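\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Del}{Del}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dive}{div}

\title{Stable Spectra of Point Sets\\ from Nearest Neighbors along Rays}
\author{Claude}
\date{Autonomous unpublished manuscript}

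\begin{document}
\maketitle

\begin{abstract}
The order in which nearest neighbors appear along random rays defines a Laplacian on a point cloud. We prove that its spectrum is Lipschitz stable for arbitrary clouds. For any two finite subsets of $\R^d$, observed in a convex window, corresponding reciprocal eigenvalues differ by at most the oscillation of the difference of the squared distance functions. The constant $1$ is optimal, and no sampling, regularity or general position assumption is made. The same inequality holds for the Hodge Laplacians of the Delaunay complex in every degree. Hence every compact set has a discrete spectrum whose reciprocals are Lipschitz in the Hausdorff distance. With a Gaussian weight, this spectrum recovers the lengths of all persistence bars of a compact set, and the Laplace--Beltrami eigenvalues of a submanifold at a nearly linear rate in adversarial noise.
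\end{abstract}

\section{Introduction}\label{sec:intro}

Laplacian eigenvalues are among the standard descriptors of a shape \cite{RWP}. They do not depend on its pose, and they are ordered from coarse to fine. When the shape is known only through a point cloud, one wants the descriptor to be stable: clouds that are close as sets should have close spectra, whatever their cardinalities and densities. Persistence diagrams have this property for all compact sets \cite{CEH,CSGO}. For Laplacians, the results we know of need a smooth underlying object or a fixed bandwidth, together with control of the sampling measure or of a mesh.

Liu, Ly, Macdonald and Tsai \cite{LLMT} proposed to compare point sets by recording nearest neighbors along random rays, a method they call RaySense. They proved that the histogram of the recorded points has a limit independent of the rays, and that sketches of two samples from one density become close. They also argued that the sketch carries local and spectral information. Their histogram forgets which neighbor follows which. If these transitions are counted as well, the sketch determines a Laplacian, namely the finite volume Laplacian of the Voronoi diagram in the window $\Omega$ swept by the rays. It is the degree zero member of the family of Hodge Laplacians of the Delaunay complex.

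We show that the whole family is stable. Let $\lambda^q_1\le\lambda^q_2\le\dots$ be the nonzero eigenvalues on coexact $q$-cochains, with the list continued by $+\infty$, and let $d_\Gamma$ be the distance function of $\Gamma$. For every convex window, all finite nonempty $\Gamma,\Gamma'\subset\R^d$, and all $q$ and $j$,
\begin{equation}\label{eq:main}
\left|\frac1{\lambda^q_j(\Gamma)}-\frac1{\lambda^q_j(\Gamma')}\right|
\le \max_\Omega\,(d_\Gamma^2-d_{\Gamma'}^2)-\min_\Omega\,(d_\Gamma^2-d_{\Gamma'}^2).
\end{equation}
For subsets of $\Omega$, the right side is at most $4\operatorname{diam}(\Omega)$ times the Hausdorff distance. The two Delaunay complexes may have unrelated sizes and combinatorics, and their weights may be arbitrarily large or small, so the two quadratic forms cannot be compared term by term.

Inequality \eqref{eq:main} is the unweighted case of Theorem~\ref{thm:main}. That theorem and its proof have the following consequences.
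\begin{itemize}
\item Every compact set has a discrete spectrum in each degree. In degree zero it comes from a compact Green operator, and the eigenfunctions are stable too.
\item For any compact set, some sample of $n$ nearest neighbors determines all reciprocal eigenvalues within $O(n^{-2/d})$. If $\eta$ nearest neighbors are averaged, then $k$ outliers change the resulting reciprocal eigenvalues by $O(k/\eta)$.
\item Under a narrow Gaussian weight, the exponentially small eigenvalues give the lengths of the persistence bars of any compact set.
\item Suppose a cloud lies within $\varepsilon$ of a smooth submanifold and covers it at scale $h$. Then its spectrum gives the Laplace--Beltrami eigenvalues with error $O((\varepsilon+h^2)^{\alpha})$ for every $\alpha<1$.
\end{itemize}

Section~\ref{sec:methods} defines the spectrum and relates it to rays. Section~\ref{sec:properties} contains the stability theorems, and Section~\ref{sec:applications} the applications. Longer proofs are in the appendices.

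\subsection{Related work}

\paragraph{Integral geometry and geometric inference}
The limiting RaySense histogram is a boundary measure in the sense of Chazal, Cohen-Steiner and M\'erigot \cite{CCM}, who proved that such measures are $\frac12$-H\"older in the Hausdorff distance. We identify transition counts by Crofton's formula \cite{Santalo}; rays were used to integrate over Voronoi faces in \cite{PP}. Closest points have been used to compute eigenvalues of a given surface \cite{MBR}, and projected rays to estimate the curvature of a submanifold \cite{LT}.

\paragraph{Discrete Laplacians}
The operators themselves are classical. They are those of the Voronoi finite volume method \cite{EGH} and of discrete exterior calculus \cite{Hirani}. Guzm\'an and Potu \cite{GP} prove convergence of the latter in all degrees on shape regular, well-centered meshes of a domain. For random samples of a manifold, graph Laplacians converge spectrally \cite{CGT}, and \cite{Le,LM} study higher degrees. With bandwidth $r$ and noise $\varepsilon$, Ageev and Aizenbud \cite{AA} obtain the eigenvalue error $O(r+\varepsilon/r)$. Burago, Ivanov and Kurylev \cite{BIK} prove stability for Laplacians at a fixed scale when both metrics and measures are close. In \eqref{eq:main}, neither cloud has to approximate anything regular.

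\paragraph{Topological data analysis}
Persistent Laplacians are stable in an interleaving sense, in which the filtration parameter is allowed to shift \cite{MWW}. The relation between small eigenvalues and bar lengths is known for the Witten Laplacian on a manifold \cite{Witten,LNV}. Theorem~\ref{thm:bars} transfers that relation to the present operators.

\paragraph{Optimal transport and convexity}
In degree zero, the unweighted Laplacian is the Hessian of the Kantorovich functional. Delalande and M\'erigot \cite{DM} bound its spectral gap from below using the Brascamp--Lieb inequality, and Delalande \cite{Delalande} treats the entropic version using Pr\'ekopa--Leindler. We borrow the entropic smoothing and the use of Pr\'ekopa's theorem. Here that theorem is applied to each simplex separately, which controls the \emph{derivative} of the quadratic forms in every degree. Splitting norms over vertices is in the spirit of Garland's method \cite{Garland}, and our removal of non-Delaunay simplices resembles the collapses of Bauer and Edelsbrunner \cite{BE}.

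\section{Methods}\label{sec:methods}

The construction uses a point set, a compact convex \emph{window} $\Omega\subset\R^d$ with nonempty interior, and a parameter $\beta\ge0$ that discounts the parts of the window far from the data. It is convenient to let the points carry weights.

\begin{definition}
A \emph{cloud} $\Gamma$ consists of distinct points $x_1,\dots,x_N\in\R^d$, $N\ge1$, and weights $w\in\R^N$. Put
\[
\ell_i(x)=w_i-\tfrac12|x-x_i|^2,\qquad \psi_\Gamma=\max_i\ell_i,\qquad d_\Gamma^2=-2\psi_\Gamma,\qquad I(x)=\{i:\ell_i(x)=\psi_\Gamma(x)\},
\]
and let $\cP_\Gamma x=x_i$ for some $i\in I(x)$. A finite set is regarded as a cloud with zero weights. In that case $d_\Gamma$ is its distance function and $\cP_\Gamma$ its nearest neighbor projection.
\end{definition}

\begin{definition}
The \emph{Delaunay complex} $\Del(\Gamma)$ is the polyhedral complex with cells $\sigma=\conv\{x_i:i\in I(x)\}$, $x\in\inte\Omega$. The Voronoi face $F_\sigma$ is the set of $x\in\Omega$ at which $\ell_i(x)=\psi_\Gamma(x)$ for all vertices $x_i$ of $\sigma$. A $q$-cell with $q$-volume $|\sigma|$ receives the positive weight
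\[
a_\sigma=\frac1{|\sigma|}\int_{F_\sigma}e^{-\beta d_\Gamma^2/2}\dd\cH^{d-q},
\]
where $|\sigma|=1$ for a vertex. We write $a_i$ and $a_{ij}$ for vertices and edges, and $a_{ij}=0$ for non-edges.
\end{definition}

\begin{definition}
Give real cochains on $\Del(\Gamma)$ the norm $\|\omega\|^2=\sum_\sigma a_\sigma\omega_\sigma^2$. Let $\delta$ be the coboundary and $\delta^*$ its adjoint. The \emph{ray spectrum} in degree $q$ is the list $\lambda^q_1\le\lambda^q_2\le\dots$ of nonzero eigenvalues of $\delta^*\delta$ on $q$-cochains, with multiplicity, continued by $+\infty$.
\end{definition}

The nonzero eigenvalues of the Hodge Laplacian $\delta^*\delta+\delta\delta^*$ in degree $q$ are the union of the lists $\lambda^{q-1}$ and $\lambda^q$.

For $\beta=0$, the map $Ju=u\circ\cP_\Gamma$ is an isometry from $0$-cochains into $L^2(\Omega)$. We define the \emph{Green operator} $G_\Gamma=J(\delta^*\delta)^+J^*$ on $L^2(\Omega)$, where $+$ denotes the pseudoinverse. Its nonzero eigenvalues are the nonzero numbers $1/\lambda^0_j$.

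\subsection{Reading the Laplacian from a sketch}

Draw $m$ independent lines from the motion invariant distribution on lines meeting $\Omega$. Let $r_1,\dots,r_m$ be their chords in $\Omega$, parameterized by length. Put $\rho=e^{-\beta d_\Gamma^2/2}$, and let $\gamma_d$ be the mean of $|v_1|$ over unit vectors $v$. From the sketch $\cP_\Gamma r_l(s)$ form the histogram and the transition counts
\[
H_i=\frac1m\sum_{l}\int_{\{\cP_\Gamma r_l(s)=x_i\}}\rho(r_l(s))\dd s,
\qquad
T_{ij}=\frac1{m\gamma_d|x_i-x_j|}\sum_l\sum_{s}\rho(r_l(s)).
\]
The last sum runs over the $s$ at which $\cP_\Gamma r_l(s)$ jumps between $x_i$ and $x_j$. Let $0=\hat\lambda_0\le\hat\lambda_1\le\dots$ be the eigenvalues of
\[
\sum_jT_{ij}(u_i-u_j)=\hat\lambda\,H_iu_i
\]
on the points with $H_i>0$.

\begin{proposition}
For every cloud and every $j\ge1$ with $\lambda^0_j<\infty$, almost surely $\hat\lambda_j\to\lambda^0_j$ as $m\to\infty$.
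\end{proposition}
\begin{proof}
Integrate first over the lines with a fixed direction $v$. A chord integral becomes a volume integral. A sum over crossings of a face with unit normal $n$ becomes $|\langle v,n\rangle|$ times the integral over that face. Thus $\E H_i=c\,a_i$ and $\E T_{ij}=c\,a_{ij}$ with the same $c=c(\Omega)>0$. The law of large numbers finishes the proof, since the Delaunay graph is connected.
\end{proof}

Rays therefore give the spectrum in degree zero. The weights of the $q$-cells are obtained in the same way from random $q$-dimensional flats.

\subsection{Comparing data sets}

We compare clouds through the \emph{signature}
\begin{equation}\label{eq:theta}
\theta^q_j=\frac1{\lambda^q_j}\quad(\beta=0),\qquad
\theta^q_j=\frac1{(q+1)\beta}\log\Big(1+\frac{(q+1)\beta}{\lambda^q_j}\Big)\quad(\beta>0).
\end{equation}
It is invariant under isometries that preserve $\Omega$. In particular, when $\Omega$ is a ball, no rotational registration is needed. Write $\osc$ for the maximum minus the minimum of a function or vector, and set
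\[
\cD(\Gamma,\Gamma')=\osc_\Omega(d_\Gamma^2-d_{\Gamma'}^2).
\]
This also makes sense for nonempty compact sets. If $R=\operatorname{diam}\Omega$ and $d_H$ is the Hausdorff distance, then
\begin{equation}\label{eq:hausdorff}
\cD(K,K')\le4R\,d_H(K,K')\qquad\text{for }K,K'\subset\Omega .
\end{equation}

\section{Properties of the ray spectrum}\label{sec:properties}

\noindent\textbf{Assumptions and notations} for the rest of the paper:
\begin{itemize}
\item[A1] Sets being compared are observed in the same convex window $\Omega$, of diameter $R$, with the same $\beta$.
\item[A2] Sets are nonempty. They need not lie in $\Omega$ unless this is stated.
\item[A3] Statements about Green operators refer to $\beta=0$.
\end{itemize}

The plan is to place two clouds on a common set of points and to interpolate their weights. The Delaunay complex changes many times along the way, so we first replace nearest neighbors by a smooth version.

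\subsection{Soft nearest neighbors}

Fix the points $x_1,\dots,x_N$ and a number $\tau>0$ with $\beta\tau<1$. For every $\sigma\subset\{1,\dots,N\}$ define
\[
\Phi=\tau\log\sum_ie^{\ell_i/\tau},\qquad p_i=e^{(\ell_i-\Phi)/\tau},\qquad p_\sigma=\prod_{i\in\sigma}p_i,\qquad b_\sigma=\int_\Omega e^{\beta\Phi}p_\sigma\dd x .
\]
The $p_i(x)$ form a probability vector, and the $b_\sigma$ are positive real analytic functions of $w$. In this subsection, cochains live on the \emph{full} simplex with vertices $1,\dots,N$, and
\[
\langle\omega,\zeta\rangle=\sum_\sigma b_\sigma\omega_\sigma\zeta_\sigma,\qquad
\langle\omega,\zeta\rangle_i=\sum_{\sigma\ni i}b_\sigma\omega_\sigma\zeta_\sigma,\qquad
\kappa_q=q+1-\beta\tau .
\]
The adjoint $\delta^*$ refers to the first product. Let $\partial_i$ be the derivative in $w_i$, with cochains held fixed. Adding $c$ to all weights multiplies every $b_\sigma$ by $e^{\beta c}$. Hence, for a $q$-cochain,
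\begin{equation}\label{eq:sums}
\sum_i\partial_i\|\omega\|^2=\beta\|\omega\|^2,\qquad \sum_i\|\omega\|_i^2=(q+1)\|\omega\|^2 .
\end{equation}

The following one-sided estimate is the main step. It is proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:local}
For every $q$-cochain $\omega$ and every vertex $i$,
\[
\tau\,\partial_i\|\omega\|^2\le\beta\tau\|\omega\|_i^2+\kappa_{q-1}\|\delta^*\omega\|_i^2+\kappa_q\big(2\langle\omega,\delta^*\delta\omega\rangle_i-\|\delta\omega\|_i^2\big).
\]
For $q=0$ the second term on the right is absent.
\end{lemma}

Let $\lambda^{q,\tau}_j(w)$ be the nonzero eigenvalues of $(q+1)^2\tau^{-1}\delta^*\delta$ on $q$-cochains, in increasing order and continued by $+\infty$. Define $\theta^{q,\tau}_j(w)$ from them by \eqref{eq:theta}. Since the sum of the derivatives is known from \eqref{eq:sums}, the one-sided estimate becomes two-sided.

\begin{lemma}\label{lem:soft}
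For all $w,w'\in\R^N$ and all $q,j$, we have $|\theta^{q,\tau}_j(w)-\theta^{q,\tau}_j(w')|\le2\osc(w-w')$.
\end{lemma}
\begin{proof}
Put $z=w'-w$ and move along $w+tz$, $0\le t\le1$. By Rellich's theorem \cite[Ch.~II]{Kato}, the eigenvalues and eigenvectors of $\delta^*\delta$ form analytic branches. The rank of $\delta$ is constant, so a nonzero branch never vanishes. Let $\delta^*\delta\omega=s\omega$ be such a branch, with $\|\omega\|=1$, and put $\alpha=\delta\omega$. Then $\|\alpha\|^2=s$ and
\[
\dot s=\sum_iz_ic_i,\qquad c_i=\partial_i\|\alpha\|^2-s\,\partial_i\|\omega\|^2,\qquad \sum_ic_i=0 .
\]
Let $A=\beta\tau+\kappa_qs$. Since $\delta\alpha=0$ and $\delta^*\alpha=s\omega$, Lemma~\ref{lem:local} gives
\[
\tau\,\partial_i\|\alpha\|^2=\beta\tau\|\alpha\|_i^2+\kappa_qs^2\|\omega\|_i^2-r_i\qquad\text{with }r_i\ge0 .
\]
Summing over $i$ and using \eqref{eq:sums}, we find $\sum_ir_i=(q+1)sA$. Since $\delta^*\omega=0$ when $q\ge1$, the lemma also gives
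\[
\tau\,\partial_i\|\omega\|^2\le(\beta\tau+2\kappa_qs)\|\omega\|_i^2-\kappa_q\|\alpha\|_i^2 .
\]
Therefore $\tau c_i\ge A\|\alpha\|_i^2-sA\|\omega\|_i^2-r_i$, and the negative parts of the $c_i$ sum to at most $2(q+1)sA/\tau$. As $\sum_ic_i=0$, it follows that $|\dot s|\le2(q+1)sA\osc(z)/\tau$. For $\lambda=(q+1)^2s/\tau$, using $\kappa_q\le q+1$, we get
\[
|\dot\lambda|\le2\lambda\big(\lambda+(q+1)\beta\big)\osc(z).
\]
The function of $\lambda$ in \eqref{eq:theta} has derivative $-1/\big(\lambda(\lambda+(q+1)\beta)\big)$. This proves the bound on each branch, and sorting the branches preserves it.
\end{proof}

\subsection{Stability of eigenvalues}

Two more lemmas, also proved in Appendix~\ref{app:main}, remove the smoothing. Suppose that $\Omega$ is a polytope with outer facet normals $n_k$. Call a cloud \emph{generic} if it satisfies the following conditions.
\begin{itemize}
\item[G1] For each $x\in\Omega$, the vectors $(x_i,1)$ for $i\in I(x)$ and $(n_k,0)$ for the facets containing $x$ are linearly independent.
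\item[G2] Each function $f_\sigma=\sum_{i\in\sigma}(\psi_\Gamma-\ell_i)$ whose minimum over $\Omega$ is positive has a unique minimizer in $\Omega$.
\end{itemize}
For $\beta=0$, let $J_\tau u=\sum_ip_iu_i$, which is a contraction from soft $0$-cochains to $L^2(\Omega)$, and put $G^\tau(w)=\tau J_\tau(\delta^*\delta)^+J_\tau^*$.

\begin{lemma}\label{lem:limit}
For a generic cloud, $\theta^{q,\tau}_j(w)\to\theta^q_j(\Gamma)$ and $G^\tau(w)\to G_\Gamma$ as $\tau\to0$.
\end{lemma}

\begin{lemma}\label{lem:generic}
Let $\Gamma,\Gamma'$ be any clouds and $\Omega$ any window. There are polytopes $\Omega_n\subset\Omega$ and clouds $\Gamma_n,\Gamma'_n$, generic in $\Omega_n$, that have the same points as each other and weights $w_n,w'_n$ satisfying
\[
\limsup_n\,2\osc(w_n-w'_n)\le\cD(\Gamma,\Gamma').
\]
Their signatures, computed in $\Omega_n$, converge termwise to those of $\Gamma$ and $\Gamma'$. So do the values $\langle f,Gf\rangle$ for each $f\in L^2(\Omega)$, restricted to $\Omega_n$.
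\end{lemma}

\begin{theorem}[Stability of the spectrum]\label{thm:main}
For every convex window, every $\beta\ge0$, any two clouds $\Gamma,\Gamma'$, and all $q\ge0$ and $j\ge1$,
\[
|\theta^q_j(\Gamma)-\theta^q_j(\Gamma')|\le\cD(\Gamma,\Gamma').
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:soft} to the clouds of Lemma~\ref{lem:generic}. Let $\tau\to0$ using Lemma~\ref{lem:limit}, and then let $n\to\infty$.
\end{proof}

\begin{remark}[Sharpness]
The constant $1$ cannot be lowered, even for unweighted planar sets with $q=\beta=0$. Let $0<s<a<1$ and $b^2=(1-s)^2-(a-s)^2$, and take
\[
\Omega=[-1,1]\times[-h,h],\qquad \Gamma=\{(\pm1,0)\},\qquad \Gamma'=\Gamma\cup\{(\pm a,b)\}.
\]
Then $\lambda^0_1(\Gamma)=1$. For small $h$, the complex $\Del(\Gamma')$ is a path. After division by $2h$, its vertex weights are $1-s,s,s,1-s$ and its edge weights are $\frac1{1-a},\frac1{2a},\frac1{1-a}$. The first nonconstant eigenvector is odd, so
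\[
\frac1{\lambda^0_1(\Gamma')}=\max_{u\ne0}\frac{su_1^2+(1-s)u_2^2}{u_1^2/a+(u_2-u_1)^2/(1-a)}=1-s(1-a^2)+O(s^2).
\]
At the point $(t,0)$ we have $d_\Gamma^2-d_{\Gamma'}^2=2(1-a)(s-|t|)_+$, so $\cD\to2s(1-a)$ as $h\to0$. Letting $h\to0$ and then $s\to0$, the ratio of the two sides of \eqref{eq:main} tends to $(1+a)/2$, which is arbitrarily close to $1$. The linear order in $d_H$ is also sharp: in the unit ball, $\theta^0_1$ of $\{\pm\varepsilon e_1\}$ is proportional to $\varepsilon$, and $\theta^0_1$ of $\{0\}$ is zero.
\end{remark}

\subsection{Stability of eigenfunctions}

In degree zero, the Green operators of all clouds act on the same space and can be compared directly.

\begin{theorem}\label{thm:green}
For any two clouds and every $f\in L^2(\Omega)$,
\[
\big|\langle f,G_\Gamma f\rangle^{1/2}-\langle f,G_{\Gamma'}f\rangle^{1/2}\big|\le2\,\cD(\Gamma,\Gamma')^{1/2}\|f\|_{L^2}.
\]
For finite sets $\Gamma,\Gamma'\subset\Omega$, we have $\|G_\Gamma\|\le R^2$ and $\|G_\Gamma-G_{\Gamma'}\|\le4R\,\cD(\Gamma,\Gamma')^{1/2}$.
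\end{theorem}

The proof is in Appendix~\ref{app:green}. By standard perturbation theory, the spectral projection of an isolated group of nonzero eigenvalues is therefore locally $\frac12$-H\"older in the Hausdorff distance.

\subsection{Arbitrary compact sets}

\begin{corollary}\label{cor:compact}
Let $K\subset\R^d$ be compact, and let finite sets $\Gamma_n$ converge to $K$ in the Hausdorff distance. Then $\theta^q_j(K)=\lim_n\theta^q_j(\Gamma_n)$ exists uniformly in $q$, $j$ and $\beta$, and does not depend on the sequence. The numbers $\lambda^q_j(K)\in(0,\infty]$ defined from it by \eqref{eq:theta} tend to infinity with $j$. The operators $G_{\Gamma_n}$ converge in norm to a compact operator $G_K$, whose nonzero eigenvalues are the nonzero numbers $1/\lambda^0_j(K)$. Theorems~\ref{thm:main} and~\ref{thm:green} hold for compact sets.
\end{corollary}
\begin{proof}
The functions $d_{\Gamma_n}^2$ converge uniformly on $\Omega$. By the two theorems, the signatures and the Green operators are Cauchy sequences. A uniform limit of finitely supported sequences tends to zero, and a norm limit of finite rank operators is compact. Eigenvalues and inequalities pass to the limit.
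\end{proof}

\section{Examples of Applications}\label{sec:applications}

\subsection{Compression and the number of rays}

In this subsection $\Omega$ is the unit ball and $K\subset\Omega$ is any compact set. A net of $n$ points gives the error $O(n^{-1/d})$ through \eqref{eq:hausdorff}. Suitably chosen nearest neighbors give its square. The choice adapts Dudley's approximation of convex bodies \cite{Dudley}.

\begin{proposition}
For every $n\ge1$ there is a set $\Gamma\subset K$ of at most $n$ points such that $|\theta^q_j(K)-\theta^q_j(\Gamma)|\le32\,n^{-2/d}$ for all $q$, $j$ and $\beta$. In particular, $\lambda^0_n(K)\ge n^{2/d}/32$ for $\beta=0$.
\end{proposition}
\begin{proof}
Consider the midpoints $\frac12(x+y)\in\Omega$, where $x\in\Omega$ and $y$ is a nearest point to $x$ in $K$. Put $r=4n^{-1/d}$, and choose a maximal family of such pairs $(x_i,y_i)$ whose midpoints are more than $r$ apart. By comparing volumes, it has at most $n$ members. Let $\Gamma=\{y_i\}$. Given $(x,y)$, take a pair whose midpoint is within $r$ of $\frac12(x+y)$. Since $|x_i-y|\ge|x_i-y_i|$,
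\[
|x-y_i|^2-|x-y|^2\le2\langle x-x_i,\,y-y_i\rangle\le\tfrac12|x+y-x_i-y_i|^2\le2r^2 .
\]
Thus $0\le d_\Gamma^2-d_K^2\le2r^2$ on $\Omega$, and Corollary~\ref{cor:compact} applies. The last claim follows from $\theta^0_n(\Gamma)=0$.
\end{proof}

Stability also makes the number of rays independent of the size and regularity of the data. We do not optimize the exponent.

\begin{proposition}
Let $\beta=0$ and $0<\varepsilon,p<1$, and let $\Gamma$ be a maximal $\varepsilon$-separated subset of $K$. Sketch $\Gamma$ with $m\ge C_d\,\varepsilon^{-4d-4}\log(2/(\varepsilon p))$ rays. With probability at least $1-p$, we have $|1/\hat\lambda_j-1/\lambda^0_j(K)|\le9\varepsilon$ for all $j\ge1$, where the list $\hat\lambda_j$ is continued by $+\infty$.
\end{proposition}
\begin{proof}
Constants depend only on $d$. The set $\Gamma$ has $N\le(3/\varepsilon)^d$ points, $a_i\ge c\varepsilon^d$, and $\lambda^0_1(\Gamma)\ge1/4$ by Theorem~\ref{thm:green}. Each $H_i$ and $T_{ij}$ is an average of $m$ independent terms in $[0,C/\varepsilon]$. By Hoeffding's inequality, with probability at least $1-p$ all of them are within $t=c'\varepsilon^{2d+1}$ of their means. Also
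\[
t\sum_{i<j}(u_i-u_j)^2=tN\min_{a\in\R}\sum_i(u_i-a)^2\le C\,tN\varepsilon^{-d}\|\delta u\|^2 .
\]
For small $c'$, both empirical quadratic forms therefore have relative error at most $\varepsilon/10$. By min--max, $|1/\hat\lambda_j-1/\lambda^0_j(\Gamma)|\le\varepsilon$. Finally, $\cD(\Gamma,K)\le8\varepsilon$.
\end{proof}

\subsection{Robustness to outliers}

It was observed in \cite{LLMT} that recording several nearest neighbors reduces the effect of outliers. For the spectrum this can be proved. Let $\Gamma\subset\Omega$ be a finite set with at least $\eta$ points. The mean squared distance from $x$ to its $\eta$ nearest neighbors is
\[
\min_{S\subset\Gamma,\ |S|=\eta}\Big(|x-\bar x_S|^2+\frac1\eta\sum_{y\in S}|y-\bar x_S|^2\Big),
\]
where $\bar x_S$ is the barycenter of $S$. As in \cite{GMM}, this equals $d^2_{\Gamma[\eta]}$ for a weighted cloud $\Gamma[\eta]$ of barycenters. Its projection is the average of the $\eta$ nearest neighbors, so its Laplacian can be read from a sketch that records them.

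\begin{proposition}
Adding $k$ arbitrary points of $\Omega$ to $\Gamma$ changes each $\theta^q_j(\Gamma[\eta])$ by at most $kR^2/\eta$.
\end{proposition}
\begin{proof}
Adding points can only lower the minimum above. Exchanging the new points in a minimizing set for old ones raises the mean squared distance by at most $kR^2/\eta$. Hence $\cD\le kR^2/\eta$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Topological information}

For a compact set $K$, filter the window by $\Omega_t=\{x\in\Omega:d_K^2(x)\le t\}$. Let $L^q_j(K)$ be the $j$-th largest length of a finite bar in its real persistent homology of degree $q$, or zero if there are fewer than $j$ such bars. When $K\subset\Omega$, this is the usual barcode of the offsets of $K$, indexed by squared radius. Indeed, moving a point straight to its projection on $\Omega$ does not increase $d_K$.

\begin{theorem}\label{thm:bars}
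For every compact set $K$ and all $q,j$, we have $\displaystyle\lim_{\beta\to\infty}2(q+1)\,\theta^q_j(K)=L^q_j(K)$. In particular, $\lambda^q_j(K)=\exp\big(-\beta L^q_j(K)/2+o(\beta)\big)$ whenever $L^q_j(K)>0$.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:compact}, $\theta^q_j$ is continuous in $K$ uniformly in $\beta$. The barcodes of two continuous functions on $\Omega$ differ in bottleneck distance by at most their uniform distance \cite{CEH,CSGO}, so $L^q_j$ is continuous as well. It therefore suffices to treat a dense family of sets. Take a finite set in general position, translated generically so that every Voronoi face meeting $\Omega$ meets its interior.

Put $t_\sigma=\min_{F_\sigma}d_K^2$. The intersections of $\Omega_t$ with the Voronoi cells are convex, and their nerve is $\{\sigma:t_\sigma\le t\}$. By the functorial nerve theorem \cite{BKRR}, this filtered complex has the same barcode. Also $a_\sigma=\exp(-\beta t_\sigma/2+o(\beta))$.

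The $\lambda^q_j$ are the squared nonzero singular values of the boundary map for the dual norm $\sum_\sigma c_\sigma^2/a_\sigma$ on chains. By Barannikov's normal form \cite{Barannikov}, there is a basis $\hat\sigma$, triangular for the filtration order, with the following property. The boundary map sends $\hat\sigma'$ to $\hat\sigma$ for each persistence pair $(\sigma,\sigma')$, including pairs of length zero, and sends all other basis vectors to zero. By triangularity, the dual norm is within a factor $e^{o(\beta)}$ of the norm in which the $\hat\sigma$ are orthogonal with squared lengths $e^{\beta t_\sigma/2}$. The eigenvalues are therefore $\exp(-\beta(t_{\sigma'}-t_\sigma)/2+o(\beta))$. Substitute this in \eqref{eq:theta}.
\end{proof}

\subsection{Laplace--Beltrami eigenvalues from noisy point clouds}

On a smooth set, the eigenvalues that remain of order one as $\beta\to\infty$ carry intrinsic geometry. We now display the dependence on $\beta$.

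\begin{theorem}\label{thm:manifold}
Let $M\subset\inte\Omega$ be a smooth, closed, connected submanifold of dimension $k$, $1\le k<d$, with $j$-th positive Laplace--Beltrami eigenvalue $\mu_j$. Fix an integer $p\ge1$. There are $C,c>0$, depending on $M,\Omega,j,p$, with the following property. Let $\Gamma$ be any finite set such that each point of $\Gamma$ is within $\varepsilon$ of $M$, each point of $M$ is within $h$ of $\Gamma$, and $\varepsilon+h^2\le c$. With $t=(\varepsilon+h^2)^{1/(p+1)}$,
\[
\Big|\sum_{l=1}^p(-1)^{l-1}\binom pl\,\lambda^0_j\Big(\Gamma;\beta=\frac1{lt}\Big)-\mu_j\Big|\le C(\varepsilon+h^2)^{p/(p+1)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:manifold}. The estimator uses no tangent spaces, no density estimate and no knowledge of $k$. Its exponent in the noise approaches $1$, whereas the bound of \cite{AA} gives at best $\frac12$. No estimator can have an exponent above $1$ uniformly near $M$, because a dilation by $1+O(\varepsilon)$ can change $\mu_j$ by order $\varepsilon$. For $N$ noiseless independent samples from a density bounded below, $h=O((\log N/N)^{1/k})$ with high probability, so the rate approaches $N^{-2/k}$. We make no optimality claim for that rate.

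\section{Summary}

Counting transitions between nearest neighbors along rays turns a RaySense sketch into a Laplacian. Its reciprocal eigenvalues, and those of the Hodge Laplacians in all degrees, are $1$-Lipschitz functions of the squared distance to the data in the oscillation seminorm. They therefore extend to all compact sets, and they tolerate resampling, compression and noise. With a Gaussian weight, they contain both the lengths of persistence bars and the Laplace--Beltrami spectrum.

Three limitations remain. In positive degree, we define the spectrum of an infinite set as a limit and do not construct an operator. The constant is shown to be sharp only for $q=\beta=0$. Finally, although the stability constant does not depend on the dimension, our bound on the number of rays does.

\appendix

\section{Details of the proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
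Write $\rho=e^{\beta\Phi}$; all integrals are over $\Omega$. For each $x$, put $\langle\omega,\zeta\rangle_x=\sum_\sigma p_\sigma(x)\omega_\sigma\zeta_\sigma$, with norm $|\cdot|_x$. Regard cochains as alternating functions of vertices. Allow degree $-1$, where cochains are scalars, $p_\emptyset=1$, and $\delta$ sends a scalar to the constant $0$-cochain.

Define $(\iota_i\omega)_\pi=\omega_{i\pi}$ and $\iota=\sum_jp_j\iota_j$. Then $\iota$ is the adjoint of $\delta$ for $\langle\cdot,\cdot\rangle_x$, and
\[
\iota_i\delta+\delta\iota_i=\mathrm{Id},\qquad \iota\iota_i=-\iota_i\iota,\qquad |\zeta|_x^2=|\delta\zeta|_x^2+|\iota\zeta|_x^2 .
\]
The third identity follows from the first and $\sum_jp_j=1$. Directly from the definitions,
\begin{equation}\label{eq:dictionary}
\langle\omega,\zeta\rangle_i=\int\rho\,p_i\langle\iota_i\omega,\iota_i\zeta\rangle_x,\qquad
b_\pi(\delta^*\omega)_\pi=\int\rho\,p_\pi(\iota\omega)_\pi .
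\end{equation}
Set
\[
X=\int\rho\,p_i|\iota\iota_i\omega|_x^2,\qquad W=\int\rho\,p_i|\delta\iota_i\omega|_x^2,\qquad Y=\int\rho\,p_i|\omega|_x^2,\qquad Z=\|\omega\|_i^2=X+W .
\]

\emph{Step 1: the derivative.} If $\sigma$ has $q+1$ elements, then $\tau\,\partial_i(\rho p_\sigma)=\rho p_\sigma(\mathbf 1_{i\in\sigma}-\kappa_qp_i)$. Thus
\begin{equation}\label{eq:step1}
\tau\,\partial_i\|\omega\|^2=Z-\kappa_qY .
\end{equation}

\emph{Step 2: convexity.} Let $q\ge1$, let $\pi$ have $q$ elements, and put $u_j=\omega_{j\pi}$. Consider
\[
g(t)=\int_\Omega\exp\Big(\frac1\tau\Big[\sum_{l\in\pi}\ell_l(x;w)-\kappa_{q-1}\Phi(x;w+tu)\Big]\Big)\dd x .
\]
At $t=0$ the integrand is $\rho p_\pi$. The function $\Phi(x;w+tu)+|x|^2/2$ is a log-sum-exp of affine functions, so it is convex in $(x,t)$. The bracket equals an affine function, minus $\kappa_{q-1}>0$ times this convex function, minus $\beta\tau|x|^2/2$. It is therefore concave in $(x,t)$.

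Pr\'ekopa's theorem \cite{Prekopa} states that marginals of log-concave functions are log-concave. Since $\Omega$ is convex, $(\log g)''(0)\le0$. Let $\E_\pi$ denote the mean for the density $\rho p_\pi/b_\pi$, and let $\bar u=\sum_jp_ju_j=(\iota\omega)_\pi$. At $t=0$, the first two $t$-derivatives of $\Phi$ are $\bar u$ and $\tau^{-1}(\sum_jp_ju_j^2-\bar u^2)$. The inequality becomes
\[
\kappa_{q-1}\big(\E_\pi\bar u^2-(\E_\pi\bar u)^2\big)\le\E_\pi\Big[\sum_jp_ju_j^2-\bar u^2\Big].
\]
By \eqref{eq:dictionary}, $\E_\pi\bar u=(\delta^*\omega)_\pi$. Multiplying by $b_\pi$ gives
\[
\kappa_q\int\rho\,p_\pi(\iota\omega)_\pi^2\le\kappa_{q-1}b_\pi(\delta^*\omega)_\pi^2+\sum_{j\notin\pi}b_{\pi\cup\{j\}}\,\omega_{j\pi}^2 .
\]
Sum over $\pi\ni i$. A $q$-simplex containing $i$ has $q$ facets containing $i$, so $\kappa_qX\le\kappa_{q-1}\|\delta^*\omega\|_i^2+qZ$. Substituting $X=Z-W$, we obtain
\begin{equation}\label{eq:step2}
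Z\le\beta\tau Z+\kappa_{q-1}\|\delta^*\omega\|_i^2+\kappa_qW .
\end{equation}
For $q=0$ we have $Z=W$, and \eqref{eq:step2} holds with equality without the middle term.

\emph{Step 3: comparing $W$ and $Y$.} Expand the square of $\omega=\delta\iota_i\omega+\iota_i\delta\omega$. The cross term is
\[
\langle\delta\iota_i\omega,\iota_i\delta\omega\rangle_x=-\langle\iota_i\omega,\iota_i\iota\delta\omega\rangle_x .
\]
By \eqref{eq:dictionary}, its integral against $\rho p_i$ is $-\langle\omega,\delta^*\delta\omega\rangle_i$. Therefore
\[
W-Y=2\langle\omega,\delta^*\delta\omega\rangle_i-\|\delta\omega\|_i^2 .
\]
Together with \eqref{eq:step1} and \eqref{eq:step2}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Put $m_\sigma=\min_\Omega f_\sigma$. Constants may depend on the cloud, $\Omega$ and $\beta$, but not on $\tau$.

\emph{Step 1: blocks.} We have $m_\sigma=0$ exactly when $\sigma\subset I(x)$ for some $x\in\Omega$. By G1, the points of $\sigma$ are then affinely independent, and $x$ can be moved into $\inte\Omega$ so that $I(x)=\sigma$. These simplices therefore form $\Del(\Gamma)$, which we call the Delaunay block. It is the nerve of a finite cover of $\Omega$ by closed convex sets, so it has the cohomology of a point.

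Every other simplex $\sigma$ has a unique minimizer $x$ by G2, and $\sigma_0=\sigma\setminus I(x)$ is nonempty. Group these simplices into blocks according to the pair $(x,\sigma_0)$. By linear programming duality, $x$ minimizes $f_\sigma$ exactly when $\sum_{i\in\sigma}(x_i,1)$ is a nonnegative combination of the vectors listed in G1 at $x$. For a given block there is consequently a unique expansion
\begin{equation}\label{eq:kkt}
\sum_{i\in\sigma_0}(x_i,1)=\sum_{j\in I(x)}c_j(x_j,1)+\sum_k\nu_k(n_k,0),
\end{equation}
with $c_j\ge-1$ and $\nu_k\ge0$. The block consists of the simplices
\[
\sigma_0\cup S,\qquad \{j:c_j<0\}\subset S\subset I(x).
\]
Since $\sum_jc_j$ is the number of elements of $\sigma_0$, some $c_j$ is positive. The block is thus a Boolean interval with more than one element, and the coboundary restricted to it is exact.

If $\sigma'=\sigma\cup\{j\}$, then $m_{\sigma'}\ge m_\sigma$. If these numbers are equal and positive, the minimizer $x$ of $f_{\sigma'}$ also minimizes $f_\sigma$, and $j\in I(x)$. Hence $m_{\sigma'}>m_\sigma$ whenever $\sigma$ and $\sigma'$ lie in different blocks.

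\emph{Step 2: weights.} Since $\psi_\Gamma\le\Phi\le\psi_\Gamma+\tau\log N$, the weight $b_\sigma$ is comparable to $\int_\Omega e^{-f_\sigma/\tau}$. It lies between $c\tau^de^{-m_\sigma/\tau}$ and $Ce^{-m_\sigma/\tau}$. If $m_\sigma>0$, the piecewise affine convex function $f_\sigma$ grows linearly away from its unique minimizer on the polytope $\Omega$. In that case $b_\sigma$ is comparable to $\tau^de^{-m_\sigma/\tau}$. In particular, all weights in one non-Delaunay block are comparable.

For a Delaunay simplex $\sigma=\{i_0,\dots,i_q\}$ we claim that
\begin{equation}\label{eq:weights}
(q!)^2\tau^{-q}b_\sigma\to a_\sigma .
\end{equation}
Write $x=x'+\xi$, with $x'$ in the affine hull of $F_\sigma$ and $\xi$ parallel to $\sigma$. Put $t_l=\langle\xi,x_{i_l}-x_{i_0}\rangle/\tau$, so that $t_0=0$ and $\mathrm d\xi=\tau^q\,\mathrm dt_1\cdots\mathrm dt_q/(q!\,|\sigma|)$. Then
\[
p_\sigma\le h(t):=\prod_{l=0}^q\frac{e^{t_l}}{e^{t_0}+\dots+e^{t_q}} .
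\]
For fixed $t$ and almost every $x'$, the integrand $\mathbf 1_\Omega\,e^{\beta\Phi}p_\sigma$ tends to $\mathbf 1_{F_\sigma}(x')e^{\beta\psi_\Gamma(x')}h(t)$, by G1. The function $h$ is the Jacobian of the softmax map from $\R^q$ onto the open standard simplex, so its integral is $1/q!$. Dominated convergence proves \eqref{eq:weights}.

\emph{Step 3: singular values.} Let $D_\tau$ be the matrix of $(q+1)\tau^{-1/2}\delta$ on $q$-cochains, in the orthonormal bases given by the simplices. Its nonzero entries are $\pm(q+1)(b_{\sigma'}/(\tau b_\sigma))^{1/2}$, for $\sigma$ a facet of $\sigma'$. Let $D'_\tau$ retain only the entries within blocks. By Steps 1 and 2, $D_\tau-D'_\tau\to0$.

By \eqref{eq:weights}, the Delaunay block of $D'_\tau$ converges, with constant rank, to the matrix $D$ of the coboundary of $\Del(\Gamma)$. Each other block is $\tau^{-1/2}$ times a fixed matrix, multiplied on both sides by diagonal matrices that are bounded together with their inverses. Its nonzero singular values tend to infinity.

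The full complex and the block diagonal complex have the same cochain spaces, and both have the cohomology of a point. Their coboundaries therefore have equal ranks in every degree. By Weyl's inequality, the ordered nonzero singular values of $D_\tau$ and $D'_\tau$ differ by $o(1)$. Hence $\lambda^{q,\tau}_j\to\lambda^q_j$ in $(0,\infty]$.

Finally, let $q=\beta=0$. Matrices of equal rank satisfy $\|A^+-B^+\|\le2\|A^+\|\|B^+\|\|A-B\|$ \cite{Wedin}, so $D_\tau^+\to D^+\oplus0$. The map $J_\tau$ sends the $i$-th basis vector to $p_i/\sqrt{b_i}$. These functions have norm at most $1$, and for Delaunay vertices they converge in $L^2$ to the normalized indicators of the Voronoi cells. Thus $G^\tau(w)\to G_\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
We make three successive approximations and then take a diagonal sequence. First discard all points that are not Delaunay vertices. This changes neither the complexes nor the functions $\psi$ on $\Omega$.

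\emph{Step 1: the window.} Replace $\Omega$ by a nearby simple polytope contained in $\inte\Omega$. If it is close enough, both Delaunay complexes are unchanged. Their weights converge as the polytope tends to $\Omega$, and $\cD$ does not increase. From now on, $\Omega$ denotes this polytope. Every $x\in\Omega$, including boundary points, now determines a Delaunay cell.

\emph{Step 2: non-simplicial cells.} Treat each cloud separately. If G1 fails, a linear dependence among the vectors involves some $(x_i,1)$, because $\Omega$ is simple. This forces a nontrivial affine equation on $w$. So G1 holds for all weights outside finitely many hyperplanes. Replace $w$ by $w+\varepsilon v$, with $v$ generic and $\varepsilon>0$ small, so that G1 holds.

By compactness, each new cell lies in an old cell. For an old cell $P$, write $x=x'+\varepsilon\xi$, with $x'$ in the affine hull of $F_P$ and $\xi$ parallel to $P$. Among the vertices of $P$, the perturbed $\ell_i(x)$ are ordered like the numbers $\langle\xi,x_i\rangle+v_i$. Thus the new complex is the regular triangulation of the old one with heights $v$.

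Let $\sigma$ be a new simplex and $P=P(\sigma)$ the smallest old cell containing it. The $\xi$ for which the vertices of $\sigma$ are maximal form a polytope $Q_\sigma$ of dimension $e(\sigma)=\dim P-\dim\sigma$. It is bounded because $\sigma\not\subset\partial P$. Dominated convergence in $x'$ gives
\[
\varepsilon^{-e(\sigma)}a_\sigma\to\tilde a_\sigma:=|Q_\sigma|\,\frac{|P|}{|\sigma|}\,a_P>0 .
\]

In orthonormal bases, the matrix of $\delta+\delta^*$ on all cochains therefore has the form $T_\varepsilon=\varepsilon^{-1/2}A_\varepsilon+B_\varepsilon$. Here $A_\varepsilon$ contains the entries with $P(\sigma)=P(\sigma')$, and the symmetric matrices $A_\varepsilon$ and $B_\varepsilon$ have limits $A$ and $B$. Both $A_\varepsilon$ and $A$ are operators $\delta+\delta^*$, for positive weights, of the direct sum of the relative complexes $(P,\partial P)$. Their kernels thus have one dimension for each $P$, in degree $\dim P$. Let $\Pi$ be the orthogonal projection on $\ker A$. Since the rank of $A_\varepsilon$ equals that of $A$, block inversion gives
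\begin{equation}\label{eq:resolvent}
(T_\varepsilon\pm\mathrm i)^{-1}\to(\Pi B\Pi\pm\mathrm i)^{-1}\Pi .
\end{equation}

For the weights $\tilde a$, the kernel of $A$ is spanned by the cochains $e_P$ that take the value $|\sigma|/|P|$ on the coherently oriented top simplices $\sigma$ of $P$. Indeed, $\tilde a_\sigma e_P(\sigma)=a_P$ is constant on these simplices. It follows that $\|e_P\|^2=a_P$. For $\dim P'=\dim P+1$, it also follows that
\[
\langle Be_P,e_{P'}\rangle=a_{P'}\sum_{\sigma'\subset P'}(\delta e_P)(\sigma')=a_{P'}\,e_P(\partial P')=a_{P'}\,[P':P],
\]
where the sum is over top simplices and $[P':P]$ is the incidence number. So $\Pi B\Pi$ is the operator $\delta+\delta^*$ of the old complex.

Multiplying the two limits in \eqref{eq:resolvent} shows that, in each degree, the Hodge eigenvalues converge to the old ones and the additional ones tend to infinity. Subdivision does not change the multiplicity of zero. Induction on $q$ gives convergence of each list $\lambda^q$. Also, $\cD$ changes by $O(\varepsilon)$.

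\emph{Step 3: common points.} Let $Y$ be the union of the two point sets. For $x_i\in Y$, put
\[
w_i=\min_{x\in\Omega}\big(\psi_\Gamma(x)+\tfrac12|x-x_i|^2\big),\qquad
w'_i=\min_{x\in\Omega}\big(\psi_{\Gamma'}(x)+\tfrac12|x-x_i|^2\big).
\]
On its own points, each cloud keeps its weights, since their cells are nonempty. Each difference $w_i-w'_i$ lies between the minimum and maximum of $\psi_\Gamma-\psi_{\Gamma'}$ on $\Omega$. Hence $2\osc(w-w')\le\cD(\Gamma,\Gamma')$. Lower the weights of the points added to each cloud by an arbitrarily small amount. These points then belong to no $I(x)$ with $x\in\Omega$, so the complexes and their weights are unchanged and G1 still holds.

Condition G1 is open. Where it holds, the complex is locally constant and the $a_\sigma$ are continuous in the points. It remains to obtain G2 by an arbitrarily small common perturbation of $Y$.

Minimizing $f_\sigma$ is a linear program on $\{(x,t):x\in\Omega,\ t\ge\ell_i(x)+|x|^2/2\text{ for all }i\}$. It has an optimal vertex, at which the vectors in G1 form a basis of $\R^{d+1}$. The minimizer is unique if all multipliers $c_j+\mathbf 1_{j\in\sigma}$ and $\nu_k$ from \eqref{eq:kkt} are nonzero. If $m_\sigma>0$, then $\sigma_0$ is nonempty and disjoint from $I(x)$. Moving one of its points varies the coefficients $(c_j,\nu_k)$ freely, subject only to the fixed positive sum $\sum_jc_j$. For almost every $Y$ we therefore have $c_j\notin\{0,-1\}$ and $\nu_k\ne0$, for all of the finitely many choices of basis and of $\sigma_0$. This gives G2 for both clouds.

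In all three steps the Delaunay vertices persist, the indicators of their cells converge in $L^2$, and the edge weights converge, with those of new edges tending to zero. The graphs are connected, so the values $\langle f,Gf\rangle$ converge as well.
\end{proof}

\section{Details of the proof of Theorem~\ref{thm:green}}\label{app:green}

We first work with soft neighbors and $\beta=0$, along the path $w+tz$, $0\le t\le1$. The Green operators annihilate constants, so assume $\int_\Omega f=0$. Put
\[
g(t)=\langle f,G^\tau(w+tz)f\rangle=\max_u\Big(2\int_\Omega fJ_\tau u-\tau^{-1}\|\delta u\|^2\Big).
\]
Write $\Var$ and $\Cov$ for the variance and covariance under the probability vector $p(x)$. A maximizer $u$ satisfies $\delta^*\delta u=\tau J_\tau^*f$ and $g=\tau^{-1}\|\delta u\|^2=\tau^{-1}\int_\Omega\Var(u)$. Moreover,
\[
\dot g=\frac2\tau\int_\Omega f\Cov(z,u)-\frac1\tau\sum_iz_i\,\partial_i\|\delta u\|^2 .
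\]

Let $k=\osc(z)\|f\|^2$. Lemma~\ref{lem:local}, applied to $\delta u$, gives $\tau^{-1}\partial_i\|\delta u\|^2\le\|J_\tau^*f\|_i^2$. The left sides sum to zero, and the right sides sum to at most $\|f\|^2$. Hence the second term of $\dot g$ has absolute value at most $k$.

For the first term, note that $\tau^{-1}\Var(z)=\frac{\mathrm d}{\mathrm dt}\sum_ip_iz_i$. At each $x$, its integral over $t$ is at most $\osc(z)$. Cauchy--Schwarz in $(x,t)$ now gives
\[
\max g-\min g\le2\sqrt{k\max g}+k .
\]
Thus $(\sqrt{\max g}-\sqrt k)^2\le\min g+2k$, and $\sqrt{\max g}-\sqrt{\min g}\le(1+\sqrt2)\sqrt k$. Since $(1+\sqrt2)/\sqrt2<2$, Lemmas~\ref{lem:limit} and~\ref{lem:generic} give the first assertion.

For a finite set $\Gamma\subset\Omega$, the function $d_\Gamma^2-|x-x_1|^2$ takes values in $[-R^2,0]$ on $\Omega$. Comparing $\Gamma$ with $\{x_1\}$ in Theorem~\ref{thm:main} gives $\|G_\Gamma\|=\theta^0_1(\Gamma)\le R^2$. The first assertion then bounds $|\langle f,(G_\Gamma-G_{\Gamma'})f\rangle|$ by $4R\,\cD^{1/2}\|f\|^2$, which proves the norm estimate. \qed

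\section{Details of the proof of Theorem~\ref{thm:manifold}}\label{app:manifold}

Choose $r$ smaller than the reach of $M$ and such that the closure of $U=\{d_M<r\}$ lies in $\inte\Omega$. Let $P$ be the projection on $M$. For small $t>0$, put $\rho=e^{-d_M^2/2t}$ and $\lambda(t)=\lambda^0_j(M;\beta=1/t)$. For $u\in H^1(M)$, set $\xi_u=(\nabla_Mu)\circ P$ and
\[
E_t(u)=\int_U\rho\,\langle DP\,\xi_u,\xi_u\rangle,\qquad N_t(u)=\int_U\rho\,(u\circ P)^2 .
\]
Let $\Lambda(t)$ be the $j$-th positive min--max value of $E_t/N_t$. We expand $\Lambda(t)$, show that $\lambda(t)=\Lambda(t)+O(e^{-c/t})$, and then use stability.

\emph{Step 1: expansion.} Write $x=y+\nu$, with $\nu$ normal to $M$ at $y$, and let $S_\nu$ be the shape operator. The Jacobian is $\det(I-S_\nu)$. The derivative $DP$ equals $(I-S_\nu)^{-1}$ on $T_yM$ and vanishes on normal vectors. After division by $(2\pi t)^{(d-k)/2}$, the coefficients of $E_t$ and $N_t$ on $M$ are the Gaussian means of $\operatorname{adj}(I-S_\nu)$ and $\det(I-S_\nu)$, with covariance $tI$ and truncated to $|\nu|<r$.

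Removing the truncation changes both forms by factors $1+O(e^{-c/t})$. The coefficients then become polynomials in $t$, equal to $I$ and $1$ at $t=0$. Conjugating by the square root of the mass density gives a self-adjoint analytic family with compact resolvent and form domain $H^1(M)$. Its eigenvalues near $\mu_j$ form finitely many analytic branches \cite[Ch.~VII]{Kato}, whose order is constant for small $t>0$. Thus $\Lambda(t)=g(t)+O(e^{-c/t})$, where $g$ is analytic near $0$ and $g(0)=\mu_j$.

\emph{Step 2: upper bound.} Fix $t$, and take finite sets $\Gamma_n\subset M$ converging to $M$. Write $P_n=\cP_{\Gamma_n}$ and $\rho_n=e^{-d_{\Gamma_n}^2/2t}$. In $\inte\Omega$, the distributional derivative of $P_n$ is the positive semidefinite matrix measure
\[
DP_n=\sum_{\text{edges }ab}|x_a-x_b|\;n_{ab}\otimes n_{ab}\;\cH^{d-1}|_{F_{ab}},\qquad n_{ab}=\frac{x_b-x_a}{|x_b-x_a|}.
\]
Its total trace is bounded independently of $n$, by the divergence theorem. Near $\overline U$, all nearest neighbors in $\Gamma_n$ converge uniformly to $P$, so $DP_n\to DP$ weakly there. Also $\rho_n\to\rho$ uniformly.

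Let $u$ lie in the span of the first $j+1$ eigenfunctions of $E_t/N_t$, including the constant, with $\|u\|_{L^2(M)}=1$. By elliptic regularity, $u$ is smooth and its Lipschitz constant is bounded uniformly for small $t$. On $F_{ab}\cap\overline U$, the difference quotient of $u$ along the edge $ab$ is $\langle\xi_u,n_{ab}\rangle+o(1)$. Outside $U$ we have $\rho_n\le e^{-r^2/2t}$. For the restriction of $u$ to $\Gamma_n$, uniformly over such $u$,
\[
\limsup_n\|\delta u\|^2\le E_t(u)+Ce^{-r^2/2t},\qquad \liminf_n\|u\|^2\ge N_t(u)\ge c\,t^{(d-k)/2}.
\]
By min--max and Corollary~\ref{cor:compact}, $\lambda(t)\le\Lambda(t)+O(e^{-c/t})$.

\emph{Step 3: lower bound.} Take the first $j+1$ orthonormal eigenvectors of $\Gamma_n$, including the constant, and compose them with $P_n$. For fixed $t$, the weights are uniformly comparable to those with $\beta=0$. By Step 2, each of these functions is therefore a bounded constant plus $G_{\Gamma_n}^{1/2}f_n$, with $f_n$ bounded in $L^2$. Since $G_{\Gamma_n}^{1/2}\to G_M^{1/2}$ in norm and the limit is compact, a subsequence converges in $L^2(\Omega)$. The $j+1$ limits are orthonormal in $L^2(\rho)$.

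Let $v=\lim u_n\circ P_n$ be a unit vector in their span, where $u_n$ is the corresponding combination of eigenvectors. For $X\in C_c^\infty(U;\R^d)$, the divergence theorem on each cell and Cauchy--Schwarz give
\[
\Big(\int(u_n\circ P_n)\dive X\Big)^2\le\|\delta u_n\|^2\int\rho_n^{-1}\langle DP_n\,X,X\rangle .
\]
In the limit,
\[
\Big(\int_Uv\dive X\Big)^2\le\lambda(t)\int_U\rho^{-1}\langle DP\,X,X\rangle .
\]
Thus $v\in H^1(U)$ and its normal derivatives vanish. So $v=u\circ P$ on $U$ for some $u\in H^1(M)$, and $\nabla v=DP\,\xi_u$. Integrating by parts and letting $X\to\rho\,\xi_u$ in $L^2(U)$ yields $E_t(u)\le\lambda(t)$.

Each Voronoi cell in $\Omega$ is convex and contains its site $x_a$, and on it $\rho_n=e^{-|x-x_a|^2/2t}$. In polar coordinates about $x_a$, the fraction of its mass outside $B(x_a,r)\subset U$ is at most the corresponding fraction for the full Gaussian, which is $O(e^{-c/t})$. Since $u_n\circ P_n$ is constant on cells, $N_t(u)\ge1-O(e^{-c/t})$. For small $t$, the functions $u$ therefore form a space of dimension $j+1$. Min--max gives $\Lambda(t)\le(1+O(e^{-c/t}))\lambda(t)$.

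\emph{Step 4: the noisy cloud.} Let $x\in\Omega$, and let $y$ be a nearest point in $M$. Choose $z\in\Gamma$ with $|z-y|\le h$, and a nearest point $z'\in M$ to $z$. Then $|z-z'|\le\varepsilon$ and $|z'-y|\le2h$. The vector $x-y$ is normal to $M$, and the distance from $z'-y$ to $T_yM$ is at most $|z'-y|^2/(2\operatorname{reach}M)$ \cite[Theorem 4.18]{Federer}. Hence
\[
|x-z|^2-|x-y|^2=|z-y|^2-2\langle x-y,z-y\rangle\le C(\varepsilon+h^2).
\]
Together with $d_M\le d_\Gamma+\varepsilon$, this gives $\cD(\Gamma,M)\le C(\varepsilon+h^2)$. By Corollary~\ref{cor:compact},
\[
\Big|\log\Big(1+\frac1{t\,\lambda^0_j(\Gamma;1/t)}\Big)-\log\Big(1+\frac1{t\,\lambda(t)}\Big)\Big|\le C\,\frac{\varepsilon+h^2}t .
\]
By Steps 1--3, $\lambda(t)=g(t)+O(e^{-c/t})$ is bounded above and away from zero. When $t$ and $(\varepsilon+h^2)/t$ are small, it follows that
\[
\lambda^0_j(\Gamma;1/t)=g(t)+O\Big(e^{-c/t}+\frac{\varepsilon+h^2}t\Big).
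\]
Apply this at $t,2t,\dots,pt$. Since $\sum_{l=1}^p(-1)^{l-1}\binom plg(lt)=g(0)+O(t^p)$, the choice $t=(\varepsilon+h^2)^{1/(p+1)}$ proves the theorem. \qed

\end{document}
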